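# On the worst-case optimality of double LU preconditioning for resistive networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the nodal equations of a connected resistive network with $n$ nodes, whose conductances vary independently within a relative tolerance $\delta$. Preconditioned interval methods can solve such a system when the preconditioned interval matrix is regular. With left or right preconditioning by the midpoint inverse, this can fail already for $\delta=2/n$. We prove that the double LU preconditioning of Skalna and Hladík admits a tolerance of order $1/\log^2 n$ for every network, all positive nominal conductances and every numbering of the nodes. We also prove that every network has a numbering which admits a tolerance of order $1/\log n$. Both orders are sharp on the square grid, and the second cannot be improved there by any pair of preconditioners. Our proof gives only the existence of this numbering, but a random numbering reaches the same bound up to a factor $O(\log\log n)$ with high probability.

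**Keywords:** double preconditioning · interval parametric linear systems · strong regularity · resistive networks · localization of electrical flows

## 1 Introduction

Worst-case tolerance analysis of electrical circuits is a standard source of interval parametric linear systems

$$A(p)x=b,\qquad p\in\boldsymbol p. \tag{1}$$

The task is to enclose the set $S(\boldsymbol p)$ of all their solutions. General-purpose methods first precondition (1) and then require the resulting interval matrix to be regular [3, 5, 7]. The preconditioner therefore determines how much uncertainty they can handle.

Skalna and Hladík [10] discovered that a parametric matrix can benefit from being preconditioned on both sides. In their experiments on solving systems, the LU factors of the midpoint inverse were usually the best choice. They left open what the best pair of preconditioners is, and the advantage of the LU factors remained empirical. We address both matters for resistive networks. Exact arithmetic is assumed throughout.

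### 1.1 Resistive networks

A *network* is a connected graph with nodes $V_0=\{0,1,\dots,n\}$, a set $E$ of $K$ branches, and nominal conductances $c_e>0$. Node $0$ is the datum, and $V=V_0\setminus\{0\}$. Vectors indexed by a subset of $V_0$ are extended by zeros. We write $\mathbf 1_v$ for a canonical unit vector and $\mathbf 1$ for the all-ones vector. Absolute values and inequalities are entrywise, $\rho$ is the spectral radius, and $B[D]$ is the principal submatrix of $B$ indexed by $D$.

For a branch $e=xy$ put

$$\nabla_e f=f(x)-f(y),\qquad \langle f\rangle_e=\tfrac12\big(f(x)+f(y)\big),$$

and define $a_e\in\mathbb R^n$ by $a_e^Tf=\nabla_ef$ for $f\in\mathbb R^V$. Nodal analysis leads to (1) with

$$A(p)=\sum_{e\in E}p_e\,a_ea_e^T,\qquad p_e\in[(1-\delta)c_e,\,(1+\delta)c_e]. \tag{2}$$

The midpoint matrix is $A^c=W^TW$, where $W$ has the rows $\sqrt{c_e}\,a_e^T$.

### 1.2 Preconditioning

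Following [10], a pair of preconditioners consists of $n\times n$ matrices $L,R$ with $RL=(A^c)^{-1}$. The interval hull of $\{LA(p)R\mid p\in\boldsymbol p\}$ has midpoint $I_n$ and radius

$$H^\Delta=\delta\sum_e c_e|La_e||a_e^TR|=\delta\,|LW^T||WR|.$$

It is regular exactly when $\rho(H^\Delta)<1$, that is, when

$$\delta<1/\sigma(L,R),\qquad \sigma(L,R):=\rho\big(|LW^T||WR|\big).$$

The matrix (2) itself is regular for all $\delta<1$. So $\sigma(L,R)$ is the factor by which the method shrinks the admissible tolerance. Merging parallel branches does not change $H^\Delta$, and in upper bounds we may assume that there are none. We put

$$\nu=n+1,\qquad \ell=\ln(3\nu),\qquad\text{so that }K\le\nu^2/2 .$$

In *double LU preconditioning* one factors $(A^c)^{-1}=TU$, with $T$ unit lower triangular and $U$ upper triangular, and takes $L=U$, $R=T$. Denote the resulting value by $\sigma_{\rm LU}$. By symmetry, $U=\operatorname{diag}(d_k^{-1})T^T$ with $d_k>0$. Put $Z=T\operatorname{diag}(d_k^{-1/2})$ and $Q=WZ$. Then $Q$ has orthonormal columns, and $|UW^T||WT|$ is diagonally similar to $|Q|^T|Q|$. Hence

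$$\sigma_{\rm LU}=\big\||Q|\big\|_2^2. \tag{3}$$

Orthonormality alone gives only $\sigma_{\rm LU}\le n$. We prove the following, with absolute constants.

- For every network and every numbering of $V$, $\sigma_{\rm LU}=O(\log^2n)$ (Theorem 1). A uniformly random numbering gives $O(\log n\log\log n)$ with high probability (Corollary 1).
- Every network has a numbering with $\sigma_{\rm LU}=O(\log n)$ (Theorem 2).
- On the square grid, the row-wise numbering gives $\sigma_{\rm LU}=\Omega(\log^2n)$, and *every* pair $L,R$ gives $\sigma(L,R)=\Omega(\log n)$ (Example 2).
- On a ring, left, right and double SVD preconditioning all give $\sigma\ge n/2$ (Example 1).

The closest earlier results concern the transfer current matrix $\Pi=W(A^c)^{-1}W^T=QQ^T$. A matrix of this type also underlies the specialized enclosure method of Neumaier and Pownuk [6]. Schild, Rao and Srivastava [9] proved $\||\Pi|\|_2=O(\log^2n)$. Their proof bounds $\||Q|^Tw\|_2$ for a given vector $w$, using an elimination order chosen according to $w$. Gurel-Gurevich, Nachmias and Sachdeva [2] obtained the bound $\||\Pi|\|_2\le2\ln\nu$, which has the optimal order.

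Since $|\Pi|\le|Q||Q|^T$, a bound on (3) is the stronger statement. Theorem 1 shows that the estimate of [9] needs no choice of pivots. Theorem 2 shows that the logarithmic order of [2] holds for a suitable factor $Q$, even if all cancellation in the product $QQ^T$ is given up.

## 2 Limits of preconditioning

We start with a lower bound that no choice of preconditioners can avoid.

**Proposition 1.** *For every pair of preconditioners, $\sigma(L,R)\ge\rho(|\Pi|)\ge1$.*

*Proof.* We have $\sigma(L,R)=\rho(|WR||LW^T|)\ge\rho(|WRLW^T|)=\rho(|\Pi|)$, and $\Pi$ is a nonzero projection. ∎

The usual strategies can be very far from this bound.

**Example 1.** Consider the ring $0,1,\dots,n,0$ with unit conductances. Here

$$\big((A^c)^{-1}\big)_{xy}=\min(x,y)\,\big(\nu-\max(x,y)\big)/\nu,$$

so the $x$-th entry of $|(A^c)^{-1}a_e|$ is $x/\nu$ or $1-x/\nu$. Each node lies on two branches. Thus every column sum of $\sum_e|(A^c)^{-1}a_e||a_e^T|$ is at least $\frac2\nu\sum_x\min(x,\nu-x)\ge n/2$. Left preconditioning therefore gives $\sigma\ge n/2$, and by transposition so does right preconditioning.

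SVD preconditioning [10] uses $(A^c)^{-1}=O\Sigma O^T$, $L=O^T$ and $R=O\Sigma$. As in (3), it gives $\sigma=\||\tilde Q|\|_2^2$ with $\tilde Q=WO\Sigma^{1/2}$. The columns of $O$ are discrete sines. The columns of $\tilde Q$ are then unit vectors with entries of the form $\pm\sqrt{2/\nu}\cos(\cdot)$, so their $1$-norms are at least $\sqrt{\nu/2}$. Hence $\sigma\ge\||\tilde Q|^T\mathbf 1\|_2^2/\nu\ge n/2$ again.

## 3 Double LU preconditioning

For $w\in\mathbb R^E$, $w\ge0$, define the seminorm

$$N_w(f)=\sum_e w_e\sqrt{c_e}\,|\nabla_ef|.$$

We say that a nonnegative vector $Y\in\mathbb R^E$ *dominates* $f$ if $N_w(f)^2\le\sum_ew_e^2\,Y(e)$ for all $w\ge0$.

**Green matrices.** A *mass vector* is a probability vector $\mu$ on $V_0$ with all entries at least $1/(3\nu)$. Put $M=\operatorname{diag}(\mu)$. Let $\mathcal L$ be the Laplacian on $V_0$, so that $f^T\mathcal Lf=\sum_ec_e(\nabla_ef)^2$ and $\mathcal L[V]=A^c$.

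For $D\subseteq V_0$ and $\lambda\ge0$, with $\lambda>0$ if $D=V_0$, let $G_D^\lambda$ be the inverse of $(\mathcal L+\lambda M)[D]$, padded with zeros. It is the inverse of a positive definite M-matrix. We use the following standard facts, in which $v\in D$ and $g=G_D^\lambda\mathbf 1_v$.

- **(G1)** The entries of $G_D^\lambda$ are nonnegative, nondecreasing in $D$ and nonincreasing in $\lambda$. Moreover, $\lambda G_{V_0}^\lambda\mu=\mathbf 1$.
- **(G2)** $G_D^\lambda=G_{D\setminus\{v\}}^\lambda+gg^T/g(v)$.
- **(G3)** If $D\subseteq D'$ and $g'=G_{D'}^\lambda\mathbf 1_v$, then $g/g(v)\le g'/g'(v)\le\mathbf 1$.
- **(G4)** $c_e|\nabla_eg|\le1$ for every branch $e$.

Here (G2) is the block inversion formula and (G3) is the maximum principle. To obtain (G4) when $\nabla_eg\ne0$, sum the equations for $g$ over the nodes where $g$ is at least its larger value on the ends of $e$.

Put $g_k^\lambda=G_{\{k,\dots,n\}}^\lambda\mathbf 1_k$ and $g_k=g_k^0$. By (G2),

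$$G_V^\lambda=\sum_{k=1}^n g_k^\lambda(g_k^\lambda)^T/g_k^\lambda(k). \tag{4}$$

For $\lambda=0$ this is the LU decomposition of $(A^c)^{-1}$. Thus $d_k=1/g_k(k)$, the $k$-th column of $T$ is $h_k=d_kg_k$, and

$$Q_{ek}=\sqrt{c_ed_k}\;\nabla_eg_k,\qquad \big(|Q|^Tw\big)_k=\sqrt{d_k}\,N_w(g_k). \tag{5}$$

By (G3), $0\le h_k\le\mathbf 1$. So the maximal row sum $\gamma:=\|T\|_\infty$ lies in $[1,n]$.

**Grounding additional nodes.** The vector $g_k$ is a potential in a network with the nodes $0,\dots,k-1$ grounded. The next estimate controls the effect of grounding an arbitrary set. Products and quotients of vectors are entrywise, and a quotient is zero where its numerator is zero.

**Proposition 2.** *Let $v\in D\subseteq D'\subseteq V_0$, $g=G_D^\lambda\mathbf 1_v$, $g'=G_{D'}^\lambda\mathbf 1_v$ and $\kappa=g(v)/g'(v)\le1$. Let $\phi\ge0$ satisfy $\phi>0$ and $(\mathcal L+\lambda M)\phi\ge0$ on $D'$. Then, for all $w\ge0$,*

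$$N_w(g)\le\kappa N_w(g')+\Big(\kappa\,\phi(v)\sum_ew_e^2\langle g'/\phi\rangle_e\Big)^{1/2}.$$

*Proof.* Put $B=\mathcal L+\lambda M$ and $u=g/g'$. By (G3), $g=ug'$ and $0\le u\le u(v)=\kappa$. For $e=xy$ let

$$s_e=\big(g'(x)\phi(y)+g'(y)\phi(x)\big)(\nabla_eu)^2.$$

Expanding the square gives an identity of Picone type:

$$\begin{aligned}\sum_ec_es_e&=-\sum_{x,y}B_{xy}\,\phi(x)g'(y)\big(u(x)-u(y)\big)^2\\&=2(\phi u)^TBg-(\phi u^2)^TBg'-(g'u^2)^TB\phi .\end{aligned}$$

The vector $u$ is supported in $D$, where $Bg=Bg'=\mathbf 1_v$ and $B\phi\ge0$. Hence $\sum_ec_es_e\le2\kappa\phi(v)$.

The product rule gives $|\nabla_eg|\le\kappa|\nabla_eg'|+r_e$, where $r_e=\min(g'(x),g'(y))\,|\nabla_eu|$. If $r_e>0$, then $x,y\in D'$. The inequality $4ab\le(a+b)^2$, applied to the two values of $g'/\phi$, then yields

$$r_e^2\le g'(x)g'(y)(\nabla_eu)^2\le\tfrac12\langle g'/\phi\rangle_e\,s_e .$$

It remains to apply the Cauchy–Schwarz inequality to $\sum_ew_e\sqrt{c_e}\,r_e$. ∎

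**Heat flow.** The entropy computation in this paragraph is the idea of [2]. For $z\in V_0$ and $t>0$ put

$$f_t^z=\exp(-tM^{-1}\mathcal L)M^{-1}\mathbf 1_z,\qquad J_t^z=\sum_e\frac{c_e(\nabla_ef_t^z)^2}{\langle f_t^z\rangle_e}.$$

Then $f_t^z>0$, $\mu^Tf_t^z=1$, and

$$P_\lambda^z:=G_{V_0}^\lambda\mathbf 1_z=\int_0^\infty\exp(-\lambda t)f_t^z\,dt .$$

The entropy $\sum_x\mu_xf_t^z(x)\ln f_t^z(x)$ is nonnegative and starts at $\ln(1/\mu_z)\le\ell$. It decreases at the rate $\sum_ec_e\nabla_ef_t^z\,\nabla_e\ln f_t^z$. This rate is at least $J_t^z$, because the logarithmic mean does not exceed the arithmetic mean. Together with Cauchy–Schwarz, this gives

$$\int_0^\infty J_t^z\,dt\le\ell,\qquad N_w(f_t^z)^2\le J_t^z\sum_ew_e^2\langle f_t^z\rangle_e. \tag{6}$$

Consequently, the nonnegative vector

$$F_\mu=\int_0^\infty\sum_z\mu_zJ_t^zf_t^z\,dt\qquad\text{satisfies}\qquad\mu^TF_\mu\le\ell. \tag{7}$$

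We now extend this estimate to all grounded sets at once.

**Proposition 3.** *For every mass vector $\mu$ there are vectors $Y_{z,\lambda}$ ($z\in V_0$, $\lambda>0$) such that $Y_{z,\lambda}$ dominates $G_D^\lambda\mathbf 1_z$ for all $D\subseteq V$, and*

$$\int_0^\infty\sum_z\mu_zY_{z,\lambda}(e)\,d\lambda\le3\pi\langle F_\mu\rangle_e+18\ell\qquad\text{for every }e\in E.$$

*Proof.* Call $e$ *active* at $\lambda$ if $c_e/\nu^2\le\lambda\le9\nu^4c_e$. Put $Y_{z,\lambda}=3(Y^1+Y^2+Y^3)$, where

$$\begin{aligned}
Y^1(e)&=\int_0^\infty\sqrt{\pi t/\lambda}\,\exp(-\lambda t)\,J_t^z\langle f_t^z\rangle_e\,dt,\\
Y^2(e)&=\langle P_\lambda^z\rangle_e\ \text{ for active }e,\text{ and }0\text{ otherwise},\\
Y^3(e)&=K\min\big(1/c_e,\ 9\nu^2c_e/\lambda^2\big)\ \text{ for inactive }e,\text{ and }0\text{ otherwise}.
\end{aligned}$$

Since $\int_0^\infty t^{-1/2}\exp(-\lambda t)\,dt=\sqrt{\pi/\lambda}$, Cauchy–Schwarz and (6) show that $Y^1$ dominates $P_\lambda^z$.

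Let $g=G_D^\lambda\mathbf 1_z$, where we may assume $z\in D$. Split $w=w'+w''$ into its active and inactive parts. Proposition 2 with $D'=V_0$ and $\phi=\mathbf 1$ gives

$$N_{w'}(g)\le N_w(P_\lambda^z)+\Big(\sum_ew_e^2Y^2(e)\Big)^{1/2}.$$

By (G1), $0\le g\le(3\nu/\lambda)\mathbf 1$. With (G4) and Cauchy–Schwarz, this gives $N_{w''}(g)^2\le\sum_ew_e^2Y^3(e)$. Hence $Y_{z,\lambda}$ dominates $g$.

Now multiply by $\mu_z$, sum over $z$ and integrate over $\lambda$. The term $Y^1$ contributes $\pi\langle F_\mu\rangle_e$. Since $\sum_z\mu_zP_\lambda^z=\mathbf 1/\lambda$, the term $Y^2$ contributes $\ln(9\nu^6)\le6\ell-1$. The term $Y^3$ contributes at most $2K/\nu^2\le1$. ∎

**Arbitrary numbering.** For a probability vector $\omega$ on $V_0$, define the mass vector $\mu(\omega)=\frac23\omega+\frac1{3\nu}\mathbf 1$.

**Theorem 1.** *For every network and every numbering of $V$,*

$$\sigma_{\rm LU}\le130\,\ln(3n+3)\,(1+\ln\gamma)\le130\,\ln(3n+3)\,(1+\ln n).$$

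*Proof.* Fix $w\ge0$ with $\|w\|_2=1$. By (3), it suffices to bound $\||Q|^Tw\|_2^2$. Put $\omega_x=\frac12\sum_{e\ni x}w_e^2$ and $\mu=\mu(\omega)$. For every $f\ge0$,

$$\sum_ew_e^2\langle f\rangle_e=\omega^Tf\le\tfrac32\mu^Tf. \tag{8}$$

Define $\alpha_\lambda(z)=\max_{D\subseteq V}N_w(G_D^\lambda\mathbf 1_z)$. Proposition 3, (7) and (8) give

$$\int_0^\infty\alpha_\lambda^TM\alpha_\lambda\,d\lambda\le\big(\tfrac92\pi+18\big)\ell\le33\ell. \tag{9}$$

We also need a pointwise bound. By Cauchy–Schwarz, (6) and (8),

$$N_w(P_\lambda^z)^2\le\frac1{2\lambda}\int_0^\infty N_w(f_t^z)^2dt\le\frac{3\ell}{4\lambda}.$$

Proposition 2 with $D'=V_0$ and $\phi=\mathbf 1$, together with $\ell\ge\ln6$, now yields

$$\alpha_\lambda(z)^2\le2N_w(P_\lambda^z)^2+2\omega^TP_\lambda^z\le\frac{3\ell}{2\lambda}+\frac3\lambda\le\frac{4\ell}\lambda. \tag{10}$$

Differentiating the inverse shows that $G_D^0=\int_0^\infty G_D^\lambda MG_D^\lambda\,d\lambda$ for $D\subseteq V$. Apply this to $\mathbf 1_k$ with $D=\{k,\dots,n\}$. Since $g_k^\lambda\ge0$, the triangle inequality and (5) give

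$$\big(|Q|^Tw\big)_k\le\int_0^\infty\xi_k(\lambda)\,d\lambda,\qquad\xi_k(\lambda):=\sqrt{d_k}\,\alpha_\lambda^TMg_k^\lambda .$$

The vector $\alpha_\lambda$ is the same for all $k$, so we can use (4). As $d_k\le1/g_k^\lambda(k)$, we get

$$\sum_k\xi_k(\lambda)^2\le\alpha_\lambda^TMG_V^\lambda M\alpha_\lambda\le\alpha_\lambda^TM\alpha_\lambda/\lambda. \tag{11}$$

Put $t_k=\mu^Tg_k$ and $\Lambda_k=[1/(\gamma t_k),\,\gamma/t_k]$. By Cauchy–Schwarz, (11) and (9),

$$\sum_k\Big(\int_{\Lambda_k}\xi_k\,d\lambda\Big)^2\le2\ln\gamma\int_0^\infty\lambda\sum_k\xi_k^2\,d\lambda\le66\,\ell\ln\gamma .$$

By (10) and (G1), $\xi_k(\lambda)\le2\sqrt{\ell d_k/\lambda}\,\min(t_k,1/\lambda)$. So the integral of $\xi_k$ outside $\Lambda_k$ is at most $8\sqrt{\ell d_kt_k/\gamma}$. Moreover, $\sum_kd_kt_k=\mu^T\sum_kh_k\le\gamma$. Altogether,

$$\big\||Q|^Tw\big\|_2^2\le\big(\sqrt{66\,\ell\ln\gamma}+8\sqrt\ell\big)^2\le130\,\ell\,(1+\ln\gamma).\qquad∎$$

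**Corollary 1.** *Number $V$ uniformly at random. With probability at least $1-1/\nu$ we have $\gamma\le3\log_2\nu$, and hence $\sigma_{\rm LU}=O(\log n\log\log n)$.*

*Proof.* We argue as in randomized Gaussian elimination [4]. Reveal the numbering from the last node to the first. Given the set of the first $k$ nodes, the $k$-th node is uniform in this set. The $k$ possible vectors $h_k$ sum to at most $\mathbf 1$, by the maximum principle. Thus, for each fixed node $x$,

$$\mathbb E\prod_k\big(1+h_k(x)\big)\le\prod_{k=1}^n(1+1/k)=\nu .$$

Since $2^y\le1+y$ on $[0,1]$, the row sum $\sum_kh_k(x)$ exceeds $3\log_2\nu$ with probability at most $\nu^{-2}$. A union bound over $x$ finishes the proof. ∎

**How to choose the numbering?** To reach the optimal order we need two more tools. The first is one mass vector that serves all $w$. Brouwer's theorem was used for a similar purpose, to select resistances for oblivious routing, by Goranci, Henzinger, Räcke and Sricharan [1].

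**Proposition 4.** *There is a mass vector $\mu$ with $F_\mu\le\frac32\ell\,\mathbf 1$.*

*Proof.* First, $F_\mu$ is continuous in $\mu$. Indeed, $f_t^z\le3\nu\mathbf 1$ and $J_t^z\le2\sum_ec_e|\nabla_ef_t^z|$. Since $\mu\le\mathbf 1$, the spectral gap of $M^{-1}\mathcal L$ is at least that of $\mathcal L$. So the integrand in (7) is bounded and decays exponentially, uniformly in $\mu$, and dominated convergence applies.

For a probability vector $\omega$, let $\psi$ be the positive part of $F_{\mu(\omega)}-\frac32\ell\,\mathbf 1$. The continuous map $\omega\mapsto(\omega+\psi)/(1+\mathbf 1^T\psi)$ of the simplex has a fixed point, at which $\psi=(\mathbf 1^T\psi)\,\omega$. If $\psi\ne0$ there, then $F_{\mu(\omega)}>\frac32\ell$ on the support of $\omega$. But (7) gives $\omega^TF_{\mu(\omega)}\le\frac32\ell$. Hence $\psi=0$. ∎

The second tool selects a random set of pivots which always achieves a prescribed spectral bound. It is the sequential sampler of a determinantal point process (see [8]), with probabilities above one truncated. The empty matrix counts as positive definite, with determinant one.

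**Proposition 5.** *Let $B$ be a symmetric positive definite matrix indexed by $D$, and let $X=\operatorname{diag}(x)$ with $x\ge0$. There is a random set $S\subseteq D$ such that $(B-X)[D\setminus S]$ is always positive definite and, for all $y\ge0$,*

$$\mathbb E\prod_{v\in S}(1+y_v)\le\frac{\det(B+X\operatorname{diag}(y))}{\det B}\le\exp\Big(\sum_vx_vy_v(B^{-1})_{vv}\Big).$$

*Proof.* The second inequality follows from $\det(I+C)\le\exp(\operatorname{tr}C)$ for positive semidefinite $C$. For the first, we use induction on the number of nonzero entries of $x$. If $x=0$, take $S=\emptyset$.

Otherwise choose $v$ with $x_v>0$. Let $X'$ be $X$ with this entry set to zero, and let the subscript $-v$ denote deletion of row and column $v$. Put

$$q=x_v\det B_{-v}/\det B,\qquad B'=B-x_v\mathbf 1_v\mathbf 1_v^T .$$

Then $\det B'=(1-q)\det B$, and $B'$ is positive definite if $q<1$. With probability $\min(q,1)$, put $v$ into $S$ and continue with $(B_{-v},X'_{-v})$. Otherwise continue with $(B',X')$. In both cases $(B-X)[D\setminus S]$ is positive definite by induction.

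Let $C=B+X'\operatorname{diag}(y)$. The required upper bound equals $(\det C+x_vy_v\det C_{-v})/\det B$. If $q<1$, the expectation is at most

$$q(1+y_v)\frac{\det C_{-v}}{\det B_{-v}}+(1-q)\frac{\det C-x_v\det C_{-v}}{\det B'},$$

which is exactly this bound. If $q\ge1$, the expectation is at most $(1+y_v)\det C_{-v}/\det B_{-v}$. Here $\det C_{-v}/\det B_{-v}\le\det C/\det B$, because $(C^{-1})_{vv}\le(B^{-1})_{vv}$. Also $1/\det B_{-v}\le x_v/\det B$, because $q\ge1$. The bound follows. ∎

**Theorem 2.** *For every network there exists a numbering of $V$ with $\sigma_{\rm LU}\le6600\,\ln(3n+3)$.*

*Proof.* Take $\mu$ from Proposition 4. Proposition 3 then gives

$$\int_0^\infty\sum_z\mu_zY_{z,\lambda}(e)\,d\lambda\le33\ell\qquad\text{for every }e. \tag{12}$$

*Step 1: a random numbering.* Choose $\lambda_0>0$ such that $(\mathcal L-\lambda_0M)[V]$ is positive definite, and put $\lambda_j=2^j\lambda_0$. We assign the numbers $1,2,\dots$ in rounds $j=0,1,\dots$. Let $D_j\subseteq V$ be the set of nodes not numbered before round $j$, and let $G_j=G_{D_j}^0$. We maintain the invariant that $(\mathcal L-\lambda_jM)[D_j]$ is positive definite, or equivalently

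$$\|M^{1/2}G_jM^{1/2}\|_2<1/\lambda_j. \tag{13}$$

In round $j$, draw $S_j\subseteq D_j$ by Proposition 5, with $B=\mathcal L[D_j]$ and $X=4\lambda_jM[D_j]$. Go through the nodes $v\in S_j$ in any order. Give $v$ the next number if $G_D^0(v,v)\ge1/(4n\lambda_j)$, where $D$ is the current set of unnumbered nodes. Otherwise skip $v$.

For the set $D_j\setminus S_j$, the norm in (13) is less than $1/(4\lambda_j)$. The set $D_{j+1}$ is obtained from it by adding the skipped nodes. By (G1)–(G3), each of them increases the norm by less than $1/(4n\lambda_j)$. So (13) holds for $j+1$. The invariant also forces $D_j=\emptyset$ once $\lambda_j\ge\max_v\mathcal L_{vv}/\mu_v$, so the number of rounds is bounded.

*Step 2: negligible entries.* Suppose that $v$ receives the number $k$ in round $j$. The selection rule and (13) give $1/(4n\lambda_j)\le g_k(v)\le3\nu/\lambda_j$. By (5), (G3) and (G4),

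$$Q_{ek}^2\le\min\big(c_eg_k(v),\ 1/(c_eg_k(v))\big).$$

Thus $Q_{ek}^2\le\nu^{-3}$ unless $e$ belongs to

$$E_j=\{e\mid\lambda_j/(4\nu^4)\le c_e\le4\nu^4\lambda_j\}.$$

Let $Q'$ be obtained from $Q$ by setting to zero, in each column of round $j$, the entries outside $E_j$. The Frobenius norm of $Q-Q'$ is at most $1$. Each branch belongs to at most $1+\log_2(16\nu^8)\le12\ell$ of the sets $E_j$.

*Step 3: weights known before the round.* Fix $j$ and $D_j$. Let $\phi$ solve $(\mathcal L-\lambda_jM)[D_j]\,\phi=\mathbf 1$. This matrix is a positive definite M-matrix. Hence $\phi>0$ and $\mathcal L\phi\ge0$ on $D_j$, and

$$\lambda_jG_jM\phi\le\phi. \tag{14}$$

For $v\in D_j$ and $\lambda\in[\lambda_j/2,\lambda_j]$, the resolvent identity gives

$$G_j\mathbf 1_v=\sum_{z\in D_j}\tau_{vz}\,G_{D_j}^\lambda\mathbf 1_z,\qquad\tau=I+\lambda G_jM .$$

Here $\tau\ge0$, $\mu_v\tau_{vz}=\mu_z\tau_{zv}$, and $\tau\phi\le2\phi$ by (14). By Cauchy–Schwarz, $G_j\mathbf 1_v$ is dominated by

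$$2\phi(v)\sum_{z\in D_j}\tau_{vz}\,Y_{z,\lambda}/\phi(z).$$

It is therefore dominated by the average $Y'_{v,j}$ of these vectors over $\lambda\in[\lambda_j/2,\lambda_j]$. Since $\sum_v\mu_v\phi(v)\tau_{vz}\le2\mu_z\phi(z)$, we have

$$\lambda_j\sum_{v\in D_j}\mu_vY'_{v,j}\le8\int_{\lambda_j/2}^{\lambda_j}\sum_z\mu_zY_{z,\lambda}\,d\lambda. \tag{15}$$

Define $C_{v,j}(e)=0$ for $e\notin E_j$, and

$$C_{v,j}(e)=\frac2{G_j(v,v)}\Big(Y'_{v,j}(e)+\phi(v)\big\langle G_j\mathbf 1_v/\phi\big\rangle_e\Big)\qquad\text{for }e\in E_j .$$

These weights are determined by $D_j$. If $v$ receives the number $k$ in round $j$, apply Proposition 2 with $\lambda=0$, $g=g_k$ and $D'=D_j$. Square the inequality, divide by $g_k(v)=\kappa G_j(v,v)$, and use $\kappa\le1$. For all $w\ge0$ we obtain

$$\Big(\sum_ew_e|Q'_{ek}|\Big)^2\le\sum_ew_e^2\,C_{v,j}(e). \tag{16}$$

Put $y_{v,j}(e)=\min(1,C_{v,j}(e))$. Split $w$ according to whether $C_{v,j}(e)\le1$. Use (16) on that part, and on the other part use that the columns of $Q$ are unit vectors. This gives

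$$\Big(\sum_ew_e|Q'_{ek}|\Big)^2\le2\sum_ew_e^2\,y_{v,j}(e). \tag{17}$$

*Step 4: concentration.* By (12), (14), (15) and Step 2, for every outcome and every $e$,

$$\sum_j\sum_{v\in D_j}4\lambda_j\mu_vG_j(v,v)\,y_{v,j}(e)\le64\cdot33\ell+8\cdot12\ell=2208\,\ell. \tag{18}$$

By Proposition 5, conditionally on the earlier rounds, the variable

$$\prod_{v\in S_j}\big(1+y_{v,j}(e)\big)\cdot\exp\Big(-\sum_{v\in D_j}4\lambda_j\mu_vG_j(v,v)\,y_{v,j}(e)\Big)$$

has expectation at most $1$. So the product of these variables over $j$ has expectation at most $1$.

Put $\Sigma_e=\sum_j\sum_{v\in S_j}y_{v,j}(e)$. From (18) and $2^y\le1+y$ on $[0,1]$ we get

$$\mathbb E\sum_e2^{\Sigma_e}\le K\exp(2208\,\ell)\le\exp(2210\,\ell).$$

Hence some outcome satisfies $\Sigma_e\le3200\,\ell$ for all $e$. For this outcome, summing (17) over $k$ gives $\||Q'|\|_2^2\le6400\,\ell$. Therefore $\sigma_{\rm LU}\le(80\sqrt\ell+1)^2\le6600\,\ell$. ∎

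**Quality of the enclosures.** The same quantity controls the overestimation. Let $b$ be a fixed vector, $x^c=(A^c)^{-1}b$, and let $\|x\|_A=\|Wx\|_2$ be the energy norm. By the *radius* of a set we mean the maximum of $\|x-x^c\|_A$ over it.

**Proposition 6.** *Let $\delta\sigma_{\rm LU}\le\frac12$ and $y^*=\delta\,(I_n-\delta|Q|^T|Q|)^{-1}|Q|^T|Wx^c|$. The set $\{x^c+Zy\mid|y|\le y^*\}$ contains $S(\boldsymbol p)$, and its radius is at most $2\sqrt{\sigma_{\rm LU}}$ times the radius of $S(\boldsymbol p)$.*

*Proof.* Write $A(p)=W^T(I_K+\delta\mathcal E)W$, with $\mathcal E$ diagonal and $|\mathcal E|\le I_K$. For $x=x^c+Zy$, system (1) becomes $y=-\delta Q^T\mathcal E(Wx^c+Qy)$. Taking absolute values gives $|y|\le y^*$. Every $y$ with $|y|\le y^*$ satisfies

$$\|Zy\|_A=\|y\|_2\le2\delta\sqrt{\sigma_{\rm LU}}\,\|x^c\|_A .$$

On the other hand, $x^c/(1-\delta)\in S(\boldsymbol p)$, so the radius of $S(\boldsymbol p)$ is at least $\delta\|x^c\|_A$. ∎

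*Remark.* Only the midpoint matrix has to come from a network. Let $A(p)=A^c+\sum_i\varepsilon_iW^T\Gamma_iW$, where $|\varepsilon_i|\le1$ and the matrices $\Gamma_i$ are arbitrary. Since $|Q^T\Gamma_iQ|\le|Q|^T|\Gamma_i||Q|$, double LU preconditioning gives $\rho(H^\Delta)\le\sigma_{\rm LU}\big\|\sum_i|\Gamma_i|\big\|_2$. This covers unequal tolerances, correlated conductances and nonsymmetric uncertain couplings between branches.

## 4 Examples

The first example of this section shows that both theorems are sharp up to constants. The second shows that they depend on the network structure.

**Example 2.** Consider the grid with nodes $(i,j)$, $1\le i,j\le m$, and unit conductances. The surrounding boundary is identified with the datum. Thus $n=m^2$ and $K=2m(m+1)$. For $r=1,\dots,m$ define

$$s_r(i)=\sin\frac{\pi ri}{m+1},\qquad\sinh\frac{\theta_r}2=\sin\frac{\pi r}{2(m+1)}.$$

Then $\|s_r\|_2^2=\frac{m+1}2$, $\theta_r\le\frac{\pi r}{m+1}$ and $\tanh\frac{\theta_r}2\ge\frac r{\sqrt2(m+1)}$. Separation of variables shows that the block of $(A^c)^{-1}$ between rows $j\le j'$ has the eigenvector $s_r$ with eigenvalue

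$$\frac{\sinh(\theta_rj)\,\sinh(\theta_r(m+1-j'))}{\sinh\theta_r\,\sinh(\theta_r(m+1))}.$$

*All pairs of preconditioners.* The logarithmic growth of $|\Pi|$ on grids is known (cf. [9]), and we verify the lower bound for completeness. Let layer $j$, $0\le j\le m$, consist of the branches between rows $j$ and $j+1$. Taking differences above, the block of $\Pi$ between layers $j$ and $j'=j+y$, $y\ge1$, has the eigenvector $s_r$ with an eigenvalue of modulus

$$2\tanh\frac{\theta_r}2\cdot\frac{\cosh(\theta_r(j+\frac12))\cosh(\theta_r(m-j'+\frac12))}{\sinh(\theta_r(m+1))}\ \ge\ \tanh\frac{\theta_r}2\,\exp(-\theta_ry).$$

For $r=\lceil m/y\rceil$ this is $\Omega(1/y)$. Since $|s_r|\le\mathbf 1$, the absolute values of the entries of this block sum to $\Omega(m/y)$. Summing over the blocks gives $\mathbf 1^T|\Pi|\mathbf 1=\Omega(m^2\log m)$. By Proposition 1,

$$\sigma(L,R)\ge\mathbf 1^T|\Pi|\mathbf 1/K=\Omega(\log n)\qquad\text{for every pair }L,R .$$

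*Row-wise numbering.* Let $k$ be the number of the node $(i,j)$, where $j\le m/2$, and let $1\le y\le m/4$. The vector $h_k$ is nonnegative, equals $1$ at $(i,j)$, and is harmonic in the rows after row $j$. By the maximum principle,

$$h_k(i,j+y)\ge\frac2{m+1}\sum_{r=1}^ms_r(i)^2\,\frac{\sinh(\theta_r(m+1-j-y))}{\sinh(\theta_r(m+1-j))}.$$

As $y\le(m+1-j)/2$, the last quotient is at least $\frac12\exp(-\theta_ry)$. Keeping the terms $r\le m/y$, we see that the right-hand sides sum over $i$ to $\Omega(m/y)$.

Since $h_k$ vanishes on the boundary, the sum of $|\nabla_eh_k|$ along row $j+y$ is at least $h_k(i,j+y)$. Also $d_k\le4$, so $|Q_{ek}|\ge|\nabla_eh_k|/2$. Summing over $i$, $y$ and $j$ gives $\mathbf 1^T|Q|\mathbf 1=\Omega(m^2\log m)$. Hence

$$\sigma_{\rm LU}\ge\frac{(\mathbf 1^T|Q|\mathbf 1)^2}{Kn}=\Omega(\log^2n).$$

**Example 3.** Let $n$ be a power of two, and let $\mathcal H$ be an orthogonal matrix with entries $\pm n^{-1/2}$. In (2), take $c_e=\frac12$ and let the vectors $a_e$ be the columns of $(I_n\ \ \mathcal H)$. Then $A(p)$ is again positive definite for all $\delta<1$. However, every row of $|\Pi|$ sums to $(1+\sqrt n)/2$. The proof of Proposition 1 applies unchanged and gives $\sigma(L,R)>\sqrt n/2$ for every pair $L,R$. So positive semidefinite rank one coefficients alone do not yield polylogarithmic bounds.

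## 5 Conclusions

For resistive networks with at most $n$ non-datum nodes, the largest tolerance that double preconditioning can guarantee is $\Theta(1/\log n)$. This order is attained by the LU factors of the midpoint inverse after renumbering the nodes. If the numbering is arbitrary, the guaranteed tolerance is $\Theta(1/\log^2n)$. By Proposition 1 and Theorem 1, double LU preconditioning is also within a factor $O(\log^2n)$ of the best pair on each individual network. Left, right and SVD preconditioning can fail at the tolerance $2/n$.

The constants were not optimized, and the bounds describe growth with $n$ rather than the behaviour of small circuits. The theorems do not cover the AC circuits and frames also tested in [10]. It remains open whether the numbering of Theorem 2 can be found in polynomial time, since our construction relies on the fixed point in Proposition 4.
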